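# Anchors Without an Error Floor: Nearly Optimal Semi-Stochastic Optimization on Stratified Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S3GD method of Mu, Liu and Fan predicts the gradient of a training sample from nearby anchors, and its guarantee is geometric convergence up to an error floor. We use anchors to dominate curvature instead. This removes the floor and lets the geometry of the data improve the rate itself.

Consider a $\mu$-strongly convex regularized average of $n$ arbitrary $L$-smooth convex losses. Suppose that, for each $m$, the samples split into $m$ strata within which the Hessians agree up to a constant factor and an additive term $\delta_m$. Put $A=\max\{L,\max_m m\delta_m\}\le nL$. For any fixed $\zeta>0$, our method halves the expected error with
$$O\big(n^{\zeta}\,(n+\sqrt{A/\mu})\log(2L/\mu)\big)$$
gradient evaluations. The term $\sqrt{A/\mu}$ replaces the $\sqrt{nL/\mu}$ of accelerated variance reduction. Whenever it dominates, it is optimal for the given profile $(\delta_m)$. If all Hessians are within $\delta$ of each other, the term $n^{3/4}\sqrt{\delta/\mu}$ of earlier methods drops to $\sqrt{n\delta/\mu}$. The main tool is a stabilizer built from dilated copies of the anchor losses.

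## 1 Introduction

Regularized risk minimization asks for
$$w^*=\arg\min_{w\in\mathbb R^d}\Big\{F(w):=P(w)+R(w)\Big\},\qquad P=\frac1n\sum_{i=1}^n\psi_i. \tag{1}$$
Here $\psi_i$ is the convex, $L$-smooth loss of sample $i$, the regularizer $R$ is convex but possibly non-smooth, and $F$ is $\mu$-strongly convex. Write $\kappa=L/\mu$.

Semi-stochastic methods correct each sampled gradient with information stored at a snapshot. SVRG [2], [3] halves the error with $O(n+\kappa)$ gradient evaluations. Katyusha [4] needs $O(n+\sqrt{n\kappa})$, and the second term cannot be improved for unrelated losses [5].

Losses of nearby samples are related, however. S3GD [1] exploits this by propagating derivatives from a few anchors over the data manifold. Its main theorem reads
$$F(w_s)-F(w^*)-\Delta\le\rho^s\,[F(w_0)-F(w^*)-\Delta]. \tag{2}$$
The floor $\Delta$ is proportional to the uniform error of the anchor approximation, and $\rho<1$ requires $\Omega(\kappa)$ inner steps however good the anchors are. (The proof of Lemma 3.2 in [1] also exchanges a minimum and an average in the wrong direction. We use none of its lemmas.)

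Later work on related samples falls into three groups.

The first assumes that neighbors have close *gradients* [6]–[9]. The resulting bounds keep either a floor or a term polynomial in the inverse accuracy.

The second obtains faster geometric rates for special linear models. ClusterACDM [10] solves least squares with $m$ clusters of squared diameter $\delta$ at cost $n+\sqrt{m\kappa}+\sqrt{n\delta/\mu}$. Leverage score sampling [11] covers linear predictors whose scalar losses have curvature bounded above and below.

The third treats general losses whose *Hessians* are all within $\delta$ of each other. Gradient sliding [12] costs $n+n\sqrt{\delta/\mu}+\sqrt\kappa$. The best randomized bound known to us is $n+n^{3/4}\sqrt{\delta/\mu}$ [13], [14], and it does not count the work spent on local subproblems.

There is thus a polynomial gap between least squares and general losses. An anchor loss is a natural preconditioner for its neighbors, but its Hessian varies with $w$. Gradient noise that is harmless near the snapshot may therefore be large in the geometry of the current point. For this reason the guarantees for Bregman variance reduction in [15] contain a factor that measures the variation of the Hessian.

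We avoid that factor by summing the anchor losses over dilations about the snapshot. The sum carries the curvature of the whole segment from the snapshot to the current point, and that segment is where the noise arises. Our contributions are as follows.

- We prove (2) in expectation with $\Delta=0$ and $\rho=1/2$ for a new anchor method. One outer loop costs $O(n^\zeta(n+\sqrt{A/\mu})\log2\kappa)$ operations, including all work on anchors (Theorem 3.1). The losses need not be quadratic or come from linear predictors.
- If subproblems that involve only anchors are not counted, a two-loop version has an explicit rate in which $L$ appears only under a logarithm. Its accelerated form costs $n+\sqrt{n\delta/\mu}$ up to logarithms (Theorem 3.2).
- A reduction to [5] shows that $\sqrt{A/\mu}$ is necessary for every profile of strata (Proposition 3.3).

Several ingredients are borrowed. The control variate is that of [2], and curvature domination is a form of relative smoothness [16], [17]. Subsampled objectives serve as preconditioners in [11], [18]. The acceleration wrapper follows [19], [20]. Lemma 3.3 uses the be-the-leader argument [21], and the recursion is modeled on preconditioner chains [22]. To our knowledge, the stabilizer and the inequality it satisfies (Lemma 3.1) are new.

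Section 2 presents the method and its applications, Section 3 contains the proofs, and Section 4 concludes.

## 2 The Proposed Algorithm

### 2.1 Notations and Assumptions

**Notations.** Norms are Euclidean, and $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$. The function $R$ is closed, proper and convex, with domain $\mathcal K$. We take $n\ge2$. An *operation* is one evaluation of some $\nabla\psi_i$ at a point of $\mathcal K$, one proximal step for $R$, or $O(d)$ steps of exact arithmetic.

**Assumption 2.1 (strong convexity).** $F$ is $\mu$-strongly convex.

**Assumption 2.2 (smoothness).** Each $\psi_i:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient. Decreasing $\mu$ if necessary, we assume $\kappa\ge1$.

**Assumption 2.3 (stratification).** We are given a constant $\Gamma\ge1$ and numbers $L\ge\delta_1\ge\dots\ge\delta_n\ge0$. For each $m$ we are given a partition of the samples into at most $m$ strata such that
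$$\Gamma\psi_{i'}+\tfrac{\delta_m}{2}\|\cdot\|^2-\psi_i\quad\text{is convex on }\mathcal K\text{ whenever }i,i'\text{ share a stratum.} \tag{3}$$
We set $A=\max\{L,\max_m m\delta_m\}$.

For twice differentiable losses, (3) follows from $\nabla^2\psi_i\preceq\Gamma\nabla^2\psi_{i'}+\delta_mI$. It always holds with $\delta_m=L$, so Assumption 2.3 excludes no problem. It only records how much structure is available.

The algorithm calls itself on auxiliary problems of the following kind. A *copy* of $\psi_i$ is a function
$$g(w)=t^{-2}\psi_i(tw+b),\qquad 0<t\le1,\quad t\mathcal K+b\subseteq\mathcal K.$$
We call $w\mapsto tw+b$ its *map*. Every copy is convex and $L$-smooth.

An *instance* is an objective $\mathcal F=\mathcal P+\mathcal R$. Here $\mathcal P=\sum_a\omega_ag_a$ is a finite sum of copies with positive weights of total $W$, and $\mathcal R$ is $R$ plus an affine function plus a nonnegative multiple of $\|\cdot\|^2$. Problem (1) is an instance with $W=1$. For an instance with minimizer $w^\circ$, define
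$$E(w)=\mathcal F(w)-\mathcal F(w^\circ),\qquad V(w)=E(w)+D_{\mathcal P}(w^\circ,w).$$
A *halving routine* maps any $w\in\mathcal K$ to a random $w^+\in\mathcal K$ with $\mathbb E\,E(w^+)\le E(w)/2$. Applying it $r$ times in succession gives the factor $2^{-r}$.

### 2.2 Algorithmic Framework

The method alternates two reductions. Algorithm 1 increases the strong convexity of an instance. Once that is large enough, Step 3 of Algorithm 2 replaces the instance by one with fewer terms.

**Algorithm 1: Accelerate$(\mathcal F,\alpha,\lambda,w)$**, for an $\alpha$-strongly convex $\mathcal F$ and $\lambda\ge\alpha$.

1. Set $\tau=\sqrt{\alpha/\lambda}$, $K=\lceil8/\tau\rceil$, $\sigma=1/(4K)$ and $y_0=v_0=w$.
2. For $k=1,\dots,K$:
   - put $u_k=(y_{k-1}+\tau v_{k-1})/(1+\tau)$;
   - obtain $y_k$ from $y_{k-1}$ by $\lceil\log_2(6/\sigma^2)\rceil$ calls of a halving routine for $\mathcal F+\frac\lambda2\|\cdot-u_k\|^2$;
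   - put $v_k=y_k+(y_k-y_{k-1})/\tau$.
3. Return $\frac1K\sum_{k=1}^Ky_k$.

Fix an integer $q\ge1$. For $j=0,\dots,q$ let $m_j=\lceil n^{1-j/q}\rceil$ and $\lambda_j=A/m_j^2$. Further let
$$\beta=n^{1/q^2},\qquad \eta=\frac1{32\beta},\qquad J=\Big\lceil\frac{2\ln n}{\eta}\Big\rceil,\qquad \Lambda=\Big\lceil2\log_2\frac{148\cdot36^qn^4}{\eta}\Big\rceil. \tag{4}$$

**Algorithm 2: Halve$(j,\mathcal F,\lambda,w)$**, for an instance whose $\mathcal R$ is $\lambda$-strongly convex, with $\lambda\ge\lambda_j$.

1. If $\lambda\ge L$, return the result of $6^j$ proximal gradient steps of size $1/(6^jL)$ from $w$.
2. Otherwise, if $\lambda<\lambda_{j+1}$, return Accelerate$(\mathcal F,\lambda,\lambda_{j+1},w)$, with Halve$(j,\cdot,\lambda_{j+1},\cdot)$ as its routine.
3. Otherwise proceed as follows.
   - (a) Starting at $w$, apply Halve$(j,\mathcal F+\frac{\beta^2\lambda}2\|\cdot-w\|^2,\beta^2\lambda,\cdot)$ a total of $\Lambda$ times. The result is the snapshot $\tilde w$.
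   - (b) Carry out the construction of Section 2.3 at $\tilde w$ with $m=m_{j+1}$. Put $T=\lceil\Theta/\eta\rceil$, draw $k$ uniformly from $\{T+1,\dots,2T\}$, and form the objective $G_k$ of (9).
   - (c) Starting at $x=0$, apply Halve$(j+1,G_k,\lambda,\cdot)$ a total of $\Lambda$ times to get $\hat y$. Return $\tilde w+(1-\eta)\hat y$.

Since $\lambda_q=A\ge L$, the depth $j$ never exceeds $q$. With $\bar\lambda=\max\{\mu,\lambda_0\}$, the outer loop for (1) is
$$w_{s+1}=\mathrm{Accelerate}(F,\mu,\bar\lambda,w_s),\quad\text{with routine }\mathrm{Halve}(0,\cdot,\bar\lambda,\cdot). \tag{5}$$

### 2.3 Curvature Approximation by Dilated Anchors

The construction takes a $\lambda$-strongly convex instance, a snapshot $\tilde w\in\mathcal K$, an integer $m$ and a number $\eta\in(0,\frac12]$. Put $\theta=1-\eta$, and let $J\ge1$ be an integer with $L\theta^J\le\lambda$.

We work in the variable $x=w-\tilde w$ and write $x^\circ=w^\circ-\tilde w$. For a differentiable $g$ let $\bar g(x)=D_g(\tilde w+x,\tilde w)$. One evaluation of $\nabla\mathcal P(\tilde w)$ determines
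$$\Omega(x)=\langle\nabla\mathcal P(\tilde w),x\rangle+\mathcal R(\tilde w+x)-\mathcal R(\tilde w).$$
By the definitions,
$$\mathcal F(\tilde w+x)-\mathcal F(\tilde w)=\bar{\mathcal P}(x)+\Omega(x),\qquad \Omega(0)=0,\qquad\Omega(x^\circ)=-V(\tilde w). \tag{6}$$

**1) Drawing anchors.** Put two copies in the same *class* if they have the same map and their samples share a stratum of the $m$-th partition. Let there be $M$ classes, of total weights $W_1,\dots,W_M$. To *draw from class $c$* means to pick its member $g_a$ with probability $\omega_a/W_c$. Draw one anchor $h_c$ from each class.

**2) Drawing samples.** Choose a class $c$ with probability $\pi_c=\frac12(\frac1M+\frac{W_c}W)$, draw $g_a$ from it, and put $f=(W_c/\pi_c)\,\bar g_a$. Then $\mathbb Ef=\bar{\mathcal P}$. Let $f_0,f_1,\dots$ be independent functions of this kind, independent also of the anchors.

**3) Building the stabilizer.** Define
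$$\phi(x)=2\Gamma M\sum_cW_c\bar h_c(x)+W\delta_m\|x\|^2,\qquad \Psi(x)=\sum_{l=0}^{J-1}\theta^{-l}\phi(\theta^lx)+\frac{WL\theta^J}{2\eta}\|x\|^2. \tag{7}$$
The function $\Psi$ is strongly convex, with $\Psi(0)=0$ and $\nabla\Psi(0)=0$. The number of samples needed will be governed by
$$\Theta=2\Gamma MJ+\frac W\eta\Big(\frac{2\delta_m}\lambda+1\Big). \tag{8}$$

The samples can be used in two ways. Algorithm 2 uses them all at once, through
$$G_k=\Omega+\frac1{k\theta}\Big(\sum_{i=1}^{k-1}f_i+\Psi\Big). \tag{9}$$
The two-loop version uses them one at a time. It starts from $x_0=0$ and iterates
$$x_{k+1}=\arg\min_x\ \langle\nabla f_k(x_k),x\rangle+\theta\,\Omega(x)+D_\Psi(x,x_k). \tag{10}$$
This is an SVRG step with mirror map $\Psi$, in which the sampled gradient difference is overweighted by $1/\theta$. The subproblem (10) involves no losses other than the anchors.

### 2.4 Instances of Applications

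In each case any value of $\delta_m$ above $L$ is replaced by $L$.

**Similar losses.** If $\|\nabla^2\psi_i-\nabla^2\psi_{i'}\|\le\delta$ for all pairs, one stratum suffices with $\Gamma=1$. Then $A\le L+n\delta$.

**Clustered data.** If (3) holds with parameter $\delta$ for one partition into $m$ clusters, then $A\le mL+n\delta$.

For the square loss on clusters of diameter $\varrho$, the inequality $xx^\top\preceq2zz^\top+2\|x-z\|^2I$ gives $\Gamma=2$ and $\delta=2\varrho^2$. For the logistic loss $\ell$, absorb the labels into the features and suppose that $\|w\|\le1/\varrho$ on $\mathcal K$. Then $|\ell'''|\le\ell''\le\frac14$ gives $\Gamma=2e$ and $\delta=\varrho^2/2$.

**Data on a manifold.** Let $\psi_i=\psi(\cdot;u_i)$ with coordinates $u_i\in[0,1]^{d_0}$, where $d_0$ is fixed and $d$ is arbitrary. A grid provides at most $m$ strata of diameter $O(m^{-1/d_0})$. Write $H(u)=\nabla_w^2\psi(w;u)$. The following conditions are meant uniformly in $w\in\mathcal K$.

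- If $H$ is $O(L)$-Lipschitz in $u$, then $\Gamma=1$ and $A=O(Ln^{1-1/d_0})$.
- Suppose that $H\succeq0$ on $\mathbb R^{d_0}$ and $H(u+v)+H(u-v)-2H(u)\preceq O(L)\|v\|^2I$. Dropping $H(u-v)$ gives $\Gamma=2$ and $\delta_m=O(Lm^{-2/d_0})$. Hence $A=O(L\max\{1,n^{1-2/d_0}\})$.

In both cases $\sqrt{A/\mu}$ is smaller than $\sqrt{n\kappa}$ by a power of $n$, for every $d_0$. In the second case it is $O(\sqrt\kappa)$ on curves and surfaces.

### 2.5 Algorithmic Complexity

Table 1 compares the cost of halving the error when there are $m$ strata with parameter $\delta$. Logarithmic factors and the cost of finding the strata are omitted.

| Method | Scope | Cost |
|---|---|---|
| Katyusha [4] | general losses | $n+\sqrt{n\kappa}$ |
| ClusterACDM [10] | least squares | $n+\sqrt{m\kappa}+\sqrt{n\delta/\mu}$ |
| Sliding [12] | $m=\Gamma=1$ | $n+\sqrt\kappa+n\sqrt{\delta/\mu}$ |
| **Theorem 3.1** | general losses | $n^\zeta\big(n+\sqrt{m\kappa}+\sqrt{n\delta/\mu}\big)$ |
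| [13], [14] | $m=\Gamma=1$, local subproblems free | $n+n^{3/4}\sqrt{\delta/\mu}$ |
| **Theorem 3.2** | anchor subproblems free | $n+\sqrt{n\delta/\mu}$ |

*Table 1. Cost of halving the error.*

For example, take $m=1$, $\delta=L/n$ and $\kappa=n^2$. Theorem 3.1 gives $n^{1+\zeta}$. The bounds of [4] and [12] are $n^{3/2}$, and those of [13], [14] are $n^{5/4}$ before local work is counted.

The methods of [13], [14] need similarity only in mean square, and under that weaker hypothesis [14] proves a matching lower bound. We use the convexity and the similarity of each individual loss. Likewise, [10] needs only average distances within clusters to be small.

## 3 Convergence Analysis

Five lemmas precede the main result. The first three use the notation of Section 2.3.

**Lemma 3.1.** *Let $f$ be convex and $2WL$-smooth, with $\nabla f(0)=0$. Suppose that $\phi-f$ is convex on $\mathcal K-\tilde w$. Then for all $x,y\in\mathcal K-\tilde w$,*
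$$\langle\nabla f(y),\theta y-x\rangle\le D_\Psi(x,y), \tag{11}$$
$$f(\theta y)\le f(x)+D_\Psi(x,y). \tag{12}$$

*Proof.* For any three points $p,p',z$ of $\mathcal K-\tilde w$,
$$\langle\nabla f(p)-\nabla f(p'),p'-z\rangle=D_f(z,p)-D_f(z,p')-D_f(p',p)\le D_\phi(z,p).$$
Take $p=\theta^ly$, $p'=\theta^{l+1}y$ and $z=\theta^lx$, and divide by $\theta^l$:
$$\langle\nabla f(\theta^ly)-\nabla f(\theta^{l+1}y),\theta y-x\rangle\le\theta^{-l}D_\phi(\theta^lx,\theta^ly). \tag{13}$$
The right side is the Bregman divergence of the $l$-th term of $\Psi$, and it is nonnegative.

Let $g=\nabla f(\theta^Jy)$. Co-coercivity of $\nabla f$ gives $\|g\|^2\le2WL\theta^J\langle g,y\rangle$. Therefore
$$\langle g,\theta y-x\rangle\le\|g\|\,\|y-x\|-\frac{\eta\|g\|^2}{2WL\theta^J}\le\frac{WL\theta^J}{2\eta}\|x-y\|^2. \tag{14}$$
Adding (13) for $0\le l<J$ to (14) proves (11). Adding it only for $1\le l<J$ gives $\langle\nabla f(\theta y),\theta y-x\rangle\le D_\Psi(x,y)$, and (12) follows by convexity of $f$. ∎

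The next lemma shows that the anchors dominate every sample and are inexpensive at the optimum.

**Lemma 3.2.** *Every $f_k$ satisfies the hypotheses of Lemma 3.1, and $\mathbb E\,\Psi(x^\circ)\le\Theta\,V(\tilde w)$.*

*Proof.* Let $f_k=u\,\bar g_a$, where $g_a$ is in class $c$ and $u=W_c/\pi_c\le\min\{2MW_c,2W\}$. Then $f_k$ is convex and $2WL$-smooth, and $\nabla f_k(0)=0$.

Compose (3) with the common map of $g_a$ and $h_c$, and divide by $t^2$. This shows that $\Gamma\bar h_c+\frac{\delta_m}2\|\cdot\|^2-\bar g_a$ is convex on $\mathcal K-\tilde w$. By the bound on $u$, the function $\phi-f_k$ is $u$ times this function plus a convex function.

Convexity gives $\theta^{-l}\bar h_c(\theta^lx)\le\bar h_c(x)$. Also $\mathbb E\sum_cW_c\bar h_c=\bar{\mathcal P}$, $\sum_l\theta^l\le1/\eta$ and $L\theta^J\le\lambda$. Hence
$$\mathbb E\,\Psi(x^\circ)\le2\Gamma MJ\,\bar{\mathcal P}(x^\circ)+\frac W\eta\Big(\delta_m+\frac\lambda2\Big)\|x^\circ\|^2.$$
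Finally, $\bar{\mathcal P}(x^\circ)\le V(\tilde w)$ and $\|x^\circ\|^2\le2V(\tilde w)/\lambda$. ∎

Define
$$U(x)=\bar{\mathcal P}(\theta x)+\theta\,\Omega(x)+E(\tilde w).$$
Since $\Omega(\theta x)\le\theta\Omega(x)$, equation (6) gives $U(x)\ge E(\tilde w+\theta x)\ge0$.

**Lemma 3.3.** *Let $\mathcal R$ be strongly convex and let $y_k$ minimize $G_k$. If $k$ is uniform on $\{T+1,\dots,2T\}$, then*
$$\mathbb E\,U(y_k)\le\Big(2\eta+\frac\Theta T\Big)V(\tilde w).$$

*Proof.* Put $H_k=k\theta G_k$, $\nu_k=\min(H_k+f_k)$ and $\nu_0=0$. We have $H_k=H_{k-1}+f_{k-1}+\theta\Omega$ for $k\ge2$, and $H_1\ge\theta\Omega$. Thus
$$H_k(y_k)\ge\nu_{k-1}+\theta\,\Omega(y_k).$$
Since $H_k-\Psi$ is convex, optimality of $y_k$ gives $H_k(x)\ge H_k(y_k)+D_\Psi(x,y_k)$ for all $x$. Together with (12), this yields
$$\nu_k\ge\nu_{k-1}+\theta\,\Omega(y_k)+f_k(\theta y_k).$$
The function $f_k$ is independent of $y_k$. Sum over $k\le2T$, take expectations, and bound $\nu_{2T}$ by the value at $x^\circ$:
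$$\sum_{k=1}^{2T}\mathbb E\,U(y_k)\le2T\big[\bar{\mathcal P}(x^\circ)+\theta\,\Omega(x^\circ)+E(\tilde w)\big]+\mathbb E\,\Psi(x^\circ).$$
By (6) the bracket equals $\eta V(\tilde w)$. Apply Lemma 3.2, discard the nonnegative terms with $k\le T$, and divide by $T$. ∎

Lemma 3.3 bounds the new error in terms of $V$, which may be much larger than $E$. Step 3(a) repairs this.

**Lemma 3.4.** *Let $\mathcal R$ be $\lambda$-strongly convex, let $\mathcal P$ be $\chi\lambda$-smooth, and let $\beta\ge1$. If $\tilde w$ minimizes $\mathcal F+\frac{\beta^2\lambda}2\|\cdot-w\|^2$ to within $\varepsilon$, then*
$$V(\tilde w)\le3\beta E(w)+(1+\chi)\varepsilon+2\chi\sqrt{\varepsilon E(w)}.$$

*Proof.* Write $E=E(w)$. Let $p$ be the exact minimizer, so that $\xi=\beta^2\lambda(w-p)\in\partial\mathcal F(p)$. Then
$$\|\xi\|^2=\beta^2\lambda\langle\xi,w-p\rangle\le\beta^2\lambda E,\qquad\|p-w^\circ\|^2\le\frac{2E}\lambda,\qquad\|\tilde w-p\|^2\le\frac{2\varepsilon}\lambda.$$
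Convexity of $\mathcal R$ gives
$$D_{\mathcal P}(w^\circ,p)\le\mathcal F(w^\circ)-\mathcal F(p)-\langle\xi,w^\circ-p\rangle\le\sqrt2\,\beta E.$$
Moreover,
$$D_{\mathcal P}(w^\circ,\tilde w)-D_{\mathcal P}(w^\circ,p)=D_{\mathcal P}(p,\tilde w)+\langle\nabla\mathcal P(p)-\nabla\mathcal P(\tilde w),w^\circ-p\rangle\le\chi\varepsilon+2\chi\sqrt{\varepsilon E}.$$
Adding $E(\tilde w)\le E+\varepsilon$ finishes the proof. ∎

The last lemma is a version of [19], [20], proved here in the form we need.

**Lemma 3.5.** *Algorithm 1 is a halving routine for $\mathcal F$. It makes $O(\sqrt{\lambda/\alpha}\,\log(2\lambda/\alpha))$ calls to its subroutine.*

*Proof.* The count is immediate. Put $a=\alpha/(2+2\tau)$ and $\Phi_k=E(y_k)+a\|v_k-w^\circ\|^2$, so that $\Phi_0\le2E(w)$.

Let $p$ minimize the $k$-th subproblem, and let $\varepsilon$ be the error of $y_k$ in it. Then $\frac\lambda2\|y_k-p\|^2\le\varepsilon$. Put $z=(y_{k-1}+\tau w^\circ)/(1+\tau)$. Strong convexity of the subproblem and the inequality
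$$\|z-p\|^2\ge(1-\sigma)\|z-y_k\|^2-(\sigma^{-1}-1)\|y_k-p\|^2$$
give
$$\mathcal F(y_k)\le\mathcal F(z)+\tfrac\lambda2\|z-u_k\|^2-(1-\sigma)\tfrac\lambda2\|z-y_k\|^2+\varepsilon/\sigma.$$
Here $z-u_k=\frac\tau{1+\tau}(w^\circ-v_{k-1})$ and $z-y_k=\frac\tau{1+\tau}(w^\circ-v_k)$. Multiplying by $1+\tau$ and using convexity at $z$, we obtain
$$\tau E(y_k)+(1-\sigma)\Phi_k\le\Phi_{k-1}+2\varepsilon/\sigma.$$
The subproblem starts with error at most $E(y_{k-1})+a\|y_{k-1}-v_{k-1}\|^2\le3\Phi_{k-1}$. Hence $\mathbb E\varepsilon\le\frac12\sigma^2\,\mathbb E\Phi_{k-1}$, and
$$\tau\,\mathbb E\,E(y_k)+(1-\sigma)\,\mathbb E\Phi_k\le(1+\sigma)\,\mathbb E\Phi_{k-1}.$$
It follows that $\mathbb E\Phi_k\le e^{2/3}\Phi_0\le2\Phi_0$ for $k\le K$. Summing over $k$ then gives
$$\tau\sum_{k=1}^K\mathbb E\,E(y_k)\le\Phi_0+4\sigma K\Phi_0\le4E(w).$$
Since $\tau K\ge8$, the average of the $y_k$ has expected error at most $E(w)/2$. ∎

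We can now prove the main result.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold. Fix $\zeta>0$ and take $q=\lceil4/\zeta\rceil$. For every $w_0\in\mathcal K$, the iterates (5) satisfy*
$$\mathbb E\,F(w_s)-F(w^*)\le2^{-s}\,[F(w_0)-F(w^*)].$$
*Each outer loop uses at most*
$$C\,n^\zeta\Big(n+\sqrt{A/\mu}\Big)\log(2\kappa)$$
*operations, where $C$ depends only on $\zeta$ and $\Gamma$.*

*Proof.* In this proof $\tilde O$ hides constants and powers of $\log n$ that depend only on $q$ and $\Gamma$. Every call of Halve has $\lambda\ge\lambda_0\ge L/n^2$. By (4), this gives $L\theta^J\le\lambda$, as Section 2.3 requires.

*Sizes of the instances.* We claim that every instance at depth $j$ has total weight at most $6^j$, at most $J^j$ distinct maps, and $\tilde O(n^{2/q}m_j)$ copies. This holds at depth $0$. Steps 2 and 3(a) change only the regularizer, so it remains to examine $G_k$ as a function of $w=\tilde w+x$.

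The function $\theta^{-l}h_c(\tilde w+\theta^l(w-\tilde w))$ is $\theta^l$ times a copy. Its map is the map of $h_c$ composed with one of $J$ dilations about $\tilde w$. These dilations send $\mathcal K$ into itself and include the identity. Move all affine and quadratic terms into the regularizer. Then $G_k$ is an instance with at most $J^{j+1}$ maps and a $\lambda$-strongly convex regularizer.

Since $k\ge\Theta/\eta$ and $\theta\ge\frac12$, the parts of $G_k$ obey the following bounds:

- the sampled copies have total weight at most $2W/\theta\le4W$;
- the anchor copies have total weight at most $2\Gamma MW/(\eta k\theta)\le2W$;
- the added multiple of $\|x\|^2$ has coefficient at most $\lambda\Theta/(2k\theta)\le\lambda$.

In Step 3 we have $M\le J^jm_{j+1}$ and $\delta_{m_{j+1}}/\lambda\le(A/m_{j+1})/\lambda_{j+1}=m_{j+1}$. Also $J^q=\tilde O(n^{1/q})$ and $1/\eta\le32n^{1/q}$. Hence $T=\tilde O(n^{2/q}m_{j+1})$. The instance $G_k$ has at most $2T+MJ\le3T$ copies, which proves the claim.

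*Correctness.* Step 3(a) multiplies $\lambda$ by $\beta^2$, and $\beta^{2q^2}=n^2$. At a fixed depth it can therefore be nested at most $q^2$ times before Step 1 applies. So the recursion is finite, and we show by induction over it that Halve is a halving routine.

In Step 1 put $L'=6^jL$. A proximal gradient step satisfies
$$\mathcal F(w^+)\le\min_u\big\{\mathcal F(u)+\tfrac{L'}2\|u-w\|^2\big\}.$$
Taking $u=w+\frac\lambda{\lambda+L'}(w^\circ-w)$ and using strong convexity gives $E(w^+)\le E(w)/(1+6^{-j})$. Thus $6^j$ steps halve the error. Step 2 is covered by Lemma 3.5.

In Step 3 put $\chi=6^jL/\lambda\in(1,6^qn^2]$. By (4),
$$148\,\chi^2\,2^{-\Lambda/2}\le\eta. \tag{15}$$
The subproblem of Step 3(a) starts with error at most $E(w)$. Lemma 3.4, Jensen's inequality and (15) give
$$\mathbb E\,V(\tilde w)\le4\beta E(w). \tag{16}$$

Now condition on $\tilde w$ and write $V=V(\tilde w)$. We first bound the initial error $E'=G_k(0)-\min G_k$ of Step 3(c). Let $p$ minimize $\Omega$. Then $E'\le-\Omega(p)$ and $\frac\lambda2\|p\|^2\le-\Omega(p)$. With $t=1/(2\chi)$, equation (6) gives
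$$-V\le(\bar{\mathcal P}+\Omega)(tp)\le(t-\chi t^2)\,\Omega(p)=\frac{\Omega(p)}{4\chi}.$$
Hence $E'\le4\chi V$.

Let $\varepsilon=G_k(\hat y)-\min G_k$. Given $G_k$, its expectation is at most $2^{-\Lambda}E'$. Strong convexity gives $\|y_k\|^2\le2E'/\lambda$ and $\|\hat y-y_k\|^2\le2\varepsilon/\lambda$.

The term $\Omega$ cancels in $U-\theta G_k$. By the three bounds listed above, what remains has a $9\chi\lambda$-Lipschitz gradient that vanishes at $0$. Consequently
$$U(\hat y)-U(y_k)\le\varepsilon+18\chi\big(\sqrt{\varepsilon E'}+\varepsilon\big).$$
The expectation of the right side is at most $148\chi^22^{-\Lambda/2}V\le\eta V$. Lemma 3.3 now gives
$$\mathbb E\,E(\tilde w+\theta\hat y)\le\mathbb E\,U(\hat y)\le4\eta V.$$
By (16), the output has expected error at most $16\eta\beta E(w)=E(w)/2$. This completes the induction. Lemma 3.5, applied to (5), yields the stated rate.

*Cost.* Let $S_j$ be the largest cost of a call at depth $j$. Consider first a call with $\lambda\ge\lambda_{j+1}$. Through Step 3(a) it generates $O(\Lambda^{q^2})=\tilde O(1)$ calls at depth $j$. Each of these spends $\tilde O(n^{2/q}m_j)$ operations itself and makes at most $\Lambda$ calls at depth $j+1$.

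A call with $\lambda<\lambda_{j+1}$ either ends in Step 1 or makes $\tilde O(\sqrt{\lambda_{j+1}/\lambda_j})=\tilde O(m_j/m_{j+1})$ calls of the first kind. Since $m_j/m_{j+1}\le2n^{1/q}$, we obtain
$$\frac{S_j}{m_j}=\tilde O\Big(n^{3/q}+\frac{S_{j+1}}{m_{j+1}}\Big),\qquad S_q=\tilde O(n^{2/q}).$$
Thus $S_0=\tilde O(n^{1+3/q})=O(n^{1+\zeta})$.

Finally, $\bar\lambda\le L$ and $n\sqrt{\bar\lambda/\mu}=\max\{n,\sqrt{A/\mu}\}$. Multiplying $S_0$ by the number of calls in Lemma 3.5 gives the bound. ∎

When anchor subproblems are not charged, no recursion is needed and the factor $n^\zeta$ disappears.

**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold and fix $m$. At each snapshot $w_s$, apply Section 2.3 to problem (1) with $\lambda=\mu$, $\eta=\frac12$ and $J=\lceil\log_22\kappa\rceil$. Take $T$ steps of (10), and set $w_{s+1}=w_s+x_k$ with $k$ uniform on $\{1,\dots,T\}$. Then*
$$\mathbb E\,F(w_s)-F(w^*)\le(1+\kappa)\,\rho^s\,[F(w_0)-F(w^*)],\qquad\rho=\frac12+\frac{2\Gamma mJ+4\delta_m/\mu+2}{T}.$$
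*Combined with Algorithm 1, this method halves the expected error with $O\big(\Gamma(n+\sqrt{n\delta_m/\mu})\log^32\kappa\big)$ gradient evaluations and subproblems (10).*

*Proof.* Put $z=\theta x^\circ$. Optimality in (10) gives
$$\langle\nabla f_k(x_k),x_{k+1}-z\rangle+\theta[\Omega(x_{k+1})-\Omega(z)]\le D_\Psi(z,x_k)-D_\Psi(z,x_{k+1})-D_\Psi(x_{k+1},x_k).$$
Add (11) with $y=x_k$ and $x=x_{k+1}$. This replaces $x_{k+1}$ by $\theta x_k$ in the inner product and cancels the last divergence.

Sum over $0\le k<T$, and add (11) once more for $f_T$, with $y=x_T$ and $x=z$. Since $\nabla f_0(0)=0$, we obtain
$$\theta\sum_{k=1}^T\big[\langle\nabla f_k(x_k),x_k-x^\circ\rangle+\Omega(x_k)-\Omega(z)\big]\le\Psi(z)\le\theta\,\Psi(x^\circ).$$
Here $f_k$ is independent of $x_k$, and $\Omega(z)\le\theta\Omega(x^\circ)=\Omega(x^\circ)+\eta V(w_s)$. By the definition of $V$,
$$\langle\nabla\bar{\mathcal P}(x),x-x^\circ\rangle+\Omega(x)-\Omega(x^\circ)=V(w_s+x).$$
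Lemma 3.2 therefore gives $\mathbb E\,V(w_{s+1})\le(\eta+\Theta/T)\,\mathbb E\,V(w_s)\le\rho\,\mathbb E\,V(w_s)$. The first claim follows from $E\le V\le(1+\kappa)E$.

For the second claim, run Algorithm 1 with $\alpha=\mu$ and $\lambda=\max\{\mu,\delta_m/n\}$. Its subproblems are $\lambda$-strongly convex, so $T=O(\Gamma n\log2\kappa)$ makes $\rho\le\frac34$ for them. Then $O(\log2\kappa)$ snapshots form a halving routine, and each uses at most $n+2T$ gradients. Lemma 3.5 completes the count. ∎

For optimality we use the following consequence of [5, Theorem 8]. There is an absolute constant $C_0$ with this property. Let $m\ge2$ and $\gamma\ge C_0m\mu$, and let $\epsilon$ be sufficiently small in terms of these parameters. For every randomized first-order method there are $\gamma$-smooth, $\mu$-strongly convex functions $\varphi_1,\dots,\varphi_m$ in some dimension, and a convex domain, on which the method needs $\Omega(\sqrt{m\gamma/\mu}\,\log(1/\epsilon))$ queries to reduce the expected error of their average by the factor $\epsilon$.

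**Proposition 3.3.** *Fix $n,L,\mu,\Gamma$ and a profile $(\delta_m)$ with $A\ge2C_0n^2\mu$, and let $\epsilon$ be sufficiently small. Any randomized first-order method, even if given the partitions, needs $\Omega(\sqrt{A/\mu}\,\log(1/\epsilon))$ queries on some problem satisfying Assumptions 2.1–2.3 to reduce the expected error by the factor $\epsilon$.*

*Proof.* Let $R$ be $\frac\mu2\|\cdot\|^2$ plus the indicator of the domain.

Suppose first that $A=m\delta_m$ for some $m\ge2$. Take the hard functions with $\gamma=\delta_m/2\ge C_0m\mu$. Split the samples into $m$ groups of sizes $n_c\ge n/(2m)$, and give each sample of group $c$ the loss
$$\frac n{mn_c}\Big(\varphi_c-\frac\mu2\|\cdot\|^2\Big).$$
Then $F$ is the average of the $\varphi_c$, and every loss is convex and $\delta_m$-smooth. For $m'\ge m$, the groups satisfy (3), because the losses within a group coincide. For $m'<m$, a single stratum satisfies (3), because $\delta_{m'}\ge\delta_m$. Each query to a loss is one query to some $\varphi_c$, so the cited bound applies.

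Otherwise $A=L$. Take $m=2$ and $\gamma=L$, and give every sample the loss $\frac12(\varphi_1+\varphi_2)-\frac\mu2\|\cdot\|^2$. Each query is then simulated by two queries to the $\varphi_c$. ∎

**Remarks.** In (2), the quality of the anchors determines the attainable accuracy. In Theorems 3.1 and 3.2 it determines only the speed, and the limit is always $w^*$. Unlike S3GD, both methods evaluate full gradients at their top-level snapshots. An exact method must in general read every sample, since adding a linear term to one loss moves $w^*$ without affecting (3).

In a distributed system with $m=1$, the anchor is one random client, who solves (10) from its own data. The count in Theorem 3.2 is then a bound on the number of vectors communicated, which is the measure used in [13], [14].

The proof of Theorem 3.2 also applies to a general reference function. Suppose that $\phi_0$ is differentiable and that $\phi_0-\psi_i$ and $\kappa_0P-\phi_0$ are convex. Use uniform sampling and $\phi=\bar\phi_0$ in (7). Then Lemma 3.2 holds with $\Theta=\kappa_0J+2$. An outer loop of $O(n+\kappa_0\log2\kappa)$ gradients thus contracts $V$ by a constant factor. The Hessian-variation factor of [15] is absent, at the price of a more elaborate mirror step.

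## 4 Concluding Remarks

Anchors that dominate the curvature of their neighbors give exact geometric convergence for arbitrary smooth convex losses. They replace $nL$ in the accelerated rate by the data-dependent quantity $A$. Whenever $\sqrt{A/\mu}$ exceeds a constant multiple of $n$, the resulting cost is optimal up to the factor $n^\zeta\log2\kappa$.

The results are theoretical, and we report no experiments. The constant in Theorem 3.1 grows quickly as $\zeta$ decreases, and Katyusha remains preferable when $A$ is close to $nL$. It is open whether $n^\zeta$ can be replaced by a polylogarithmic factor when all work on anchors is counted.
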